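# Exact samples from adaptive independent chains with unbounded weights, under known tail bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Gåsemyr (2003) showed that the adaptive independent chain (AIC) yields an exact sample from its target at an observable time, provided that the importance weights have a known uniform bound. We extend this theorem to unbounded weights, for arbitrary adaptation and an unknown normalising constant. It suffices to know an upper bound on that constant, together with bounds, tending to zero, on the target mass not covered by the accumulated proposal densities. The chain is changed only at the stopping time, where the proposal is accepted and the proposal distribution is frozen at an earlier value. A known uniform bound on the $q$-th moment of the unnormalised weights, $q>1$, gives a stopping time with tail $O(n^{-(1-1/q)})$, and we obtain a corresponding estimate under any known uniform integrability bound.

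Two converses are proved for convex, downward closed classes of targets. For non-random proposal sequences, our covering condition is necessary for producing arbitrarily many independent exact samples. For a fixed proposal, our bound on the truncated mean running time is optimal up to an absolute constant.

**Key words:** adaptive Metropolis-Hastings, Bernoulli factory, exact sampling, independent chain, rejection sampling, uniform integrability

## 1 Introduction

Consider a distribution $\Pi$ with density $\pi=f/Z$, where $f$ can be evaluated but $Z=\int f$ is unknown. An AIC is a Metropolis-Hastings algorithm that draws its $t$-th proposal from a density $p_t$ fitted to the earlier iterations. Theorem 1 of Gåsemyr (2003) assumes that the weights $w_t=f/p_t$ are bounded by a constant $w^*$. It identifies a time $\tau$, with a geometric tail, at which the state is an exact sample from $\Pi$. If the proposal is frozen at $\tau$, the chain stays stationary, and convergence follows. The boundedness condition is restrictive, and Gåsemyr notes that it fails in the applications that motivated the algorithm.

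Holden, Hauge and Holden (2009) allow the adaptation to continue indefinitely, but their convergence and exactness results still rest on bounded weights. For a fixed proposal with unbounded weights, approximate sampling is well understood, see Block and Polyanskiy (2023), Deligiannidis et al. (2024) and Shin, Pang and Jun (2026).

Exact samples with unbounded weights have been obtained from additional information. Greedy rejection sampling (Harsha et al., 2010) and its adaptive version (Flamich and Theis, 2023) need the normalised target and the exact integrals of its successive remainders. Vence-Nogueira (2026) treats Lipschitz tilts of a Gaussian distribution by specially placed evaluations. Closest to us, Asmussen, Glynn and Thorisson (1992) and Flegal and Herbei (2012) sample regenerative processes exactly, given a bound on the tail of the cycle length. They use Bernoulli factories, see Keane and O'Brien (1994) and Huber (2016). Their method can be adapted to a *fixed* proposal with a known moment bound, and we claim no novelty for the existence of an exact sampler in that case. But it requires independent, identically distributed inputs, which the weights of an AIC do not provide.

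We construct a stopping rule that needs neither such inputs nor any exact integrals. It applies however the proposals are adapted, and no single proposal has to cover the support of $\Pi$. With bounded weights it can be tuned to coincide with Gåsemyr's rule.

Section 2 defines the rule and proves the main theorem. Section 3 gives sufficient conditions and examples. In section 4 we compare the rule with all other exact samplers and prove the two converses. Appendix A contains counterexamples that explain the form of the theorem.

## 2 Definition and basic properties of the stopping rule

Let $\mathcal X\subseteq\mathbb R^d$, and let $f\ge0$ be measurable with $0<Z<\infty$. The history up to iteration $t$ is denoted by $\mathcal F_t$. A quantity with time index $t$ is *predictable* if it is $\mathcal F_{t-1}$-measurable.

The proposal densities $p_t$ form an arbitrary predictable sequence. Given $\mathcal F_{t-1}$, the proposal $Y^t$ has density $p_t$, and $U^t$ is an independent uniform variable on $(0,1)$. The AIC puts $X^t=Y^t$ if $U^t\le w_t(Y^t)/w_t(X^{t-1})$, and $X^t=X^{t-1}$ otherwise. All assumptions below refer to this process, with the adaptation never frozen.

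Put $Q_{r,t}=p_{r+1}+\dots+p_t$, with $Q_{r,r}=0$. The rule takes the following known quantities as input.

**(a)** Constants $b_1,b_2,\ldots\ge0$ with $b_{k+1}\le b_k/2$. We put $B_k=25\sum_{j\ge k}b_j$, so that $B_k\le50b_k$.

**(b)** A constant $v_0\ge 0$ and predictable numbers $a_t\in[0,v_0]$ with $\int(f-a_tp_t)^+\le b_1$.

**(c)** Predictable bounds $D_{r,t}(\varepsilon)\in[0,\infty]$, for $t>r\ge0$ and $\varepsilon>0$, satisfying
$$\int(f-\varepsilon Q_{r,t})^+\le D_{r,t}(\varepsilon).\tag{1}$$
For each $r$ and each $k$ with $b_k>0$, we require that almost surely $D_{r,t}(b_k)\le b_{k+1}$ for some $t>r$.

Such input is available in each of the following cases.

**Bounded case.** Under Gåsemyr's assumption take $a_t=\sup_xw_t(x)$, $v_0=w^*$, all $b_k=0$ and $D\equiv\infty$.

**Pooled case.** Suppose that a bound $\bar Z\ge Z$ is known, as well as bounds (1) for which
$$\lim_{t\to\infty}D_{r,t}(\varepsilon)=0\quad\text{almost surely, for all }r\ge0,\ \varepsilon>0.\tag{2}$$
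Take $a_t=v_0=0$ and $b_k=2^{1-k}\bar Z$.

**Uniformly integrable case.** Suppose that
$$\int(f-vp_t)^+\le H(v)\quad\text{for all }t\text{ and all }v>0,\tag{3}$$
where $H:(0,\infty)\to[0,\infty]$ is known, non-random, nonincreasing and right continuous, and $H(v)\to0$ as $v\to\infty$. Define
$$v_0=\min\{v>0:H(v)\le v\},\qquad v_k=\min\{v\ge2v_{k-1}:H(v)\le H(v_{k-1})/2\}.\tag{4}$$
The minima exist by right continuity, and because $Z\le v+H(v)$ keeps the first set away from zero. Take
$$a_t=v_0,\qquad b_{k+1}=H(v_k)\quad(k\ge0),\qquad D_{r,t}(\varepsilon)=H(\varepsilon(t-r)).$$
Then (1) follows from (3) by convexity of the positive part. Also, $D_{r,t}(b_k)\le b_{k+1}$ as soon as $t-r\ge v_k/b_k$. The running time will be expressed through
$$\Lambda(n)=\inf_{v>0}\{v+nH(v)\},\tag{5}$$
which satisfies $\Lambda(n)/n\to0$.

### Trials

The iterations are divided into consecutive *trials*, the first beginning at iteration 1. A trial beginning at iteration $s$ carries a *residual* function $g_t$ and a *budget* $C_t$, initialised by
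$$g_{s-1}=f,\qquad C_{s-1}=a_s+B_1.$$
At iteration $t$ it chooses a predictable function $h_t$ with $0\le h_t\le g_{t-1}$, vanishing where $p_t$ does. It puts
$$g_t=g_{t-1}-h_t,\qquad J_t=h_t(Y^t)/p_t(Y^t).$$
Before looking at $U^t$, it chooses a new budget with $0\le C_t\le C_{t-1}-J_t$. The trial then

- *succeeds*, with output $Y^t$, if $U^t\le J_t/C_{t-1}$;
- *continues* if $U^t>1-C_t/C_{t-1}$;
- *fails* otherwise.

After a success or a failure, a new trial begins at the next iteration.

The choices of $h_t$ and $C_t$ are organised in *stages*. Stage 0 is the single iteration $s$, with $h_s=\min(f,a_sp_s)$ and $C_s=B_1$.

Stage $k\ge1$ is entered if the trial continues beyond stage $k-1$. The budget is then $B_k$, so this can happen only if $b_k>0$. The stage reduces the bound on the residual mass from $b_k$ to $b_{k+1}$. Let $g$ be the residual on entry. The stage keeps a function $\gamma$ (the *pool*), a remaining fraction $R$ and a *stake* $S$. Initially $\gamma=g$ and $R=S=1$.

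The stage consists of *rounds*. A round beginning at iteration $r+1$ puts $\alpha=\min(S,R)$ and removes the portion $\psi=(\alpha/R)\gamma$ from the pool. It uses
$$h_t=\min\{(\psi-\alpha b_kQ_{r,t-1})^+,\ \alpha b_kp_t\},\qquad t>r.\tag{6}$$
The unused part of the portion after iteration $t$ is thus $(\psi-\alpha b_kQ_{r,t})^+$. Once $J_t$ has been computed, there are three possibilities.

1. If $D_{r,t}(b_k)\le b_{k+1}$, the round is *completed*. The unused part is set aside for the next stage, $R$ is reduced by $\alpha$, and $S$ is doubled.
2. Otherwise, if $J_{r+1}+\dots+J_t>4\alpha b_k$, the round is *abandoned*. The unused part returns to the pool, and $S$ is halved.
3. Otherwise the round goes on.

The stage ends when $R$ reaches 0. At that iteration we put $C_t=B_{k+1}$. At all other iterations of the stage we put $C_t=C_{t-1}-J_t$.

All operations on functions are pointwise. Hence $J_t$ can be computed from $f(Y^t)$, the values at $Y^t$ of the proposal densities used in the trial, and the recorded course of the trial. The rule needs no evaluations of $f$ beyond those made by the AIC.

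The filling in (6) is borrowed from greedy rejection sampling. The shrinking budget is akin to the nested bounds of Łatuszyński et al. (2011), and Huber (2016) also controls a factory by a random walk with drift. The role of the stake is to bound $\sum J_t$ along *every* path while keeping $h_t$ predictable. This is what replaces independence.

Let $\tau_1<\tau_2<\cdots$ be the times of success, and let $\sigma_m$ be the first iteration of the trial that succeeds at $\tau_m$. Write $\tau=\tau_1$ and $\sigma=\sigma_1$. The *frozen chain* is defined by $\tilde X^t=X^t$ for $t<\tau$ and $\tilde X^\tau=Y^\tau$. After $\tau$ it runs, with fresh randomness, as an independent chain with the fixed proposal density $p_\sigma$. Let $P^t$ be the distribution of $\tilde X^t$.

**Theorem 1** *Assume (a)–(c), which is possible in each of the three cases above. Then, for any adaptation scheme:*

*(i) The number of trials up to the first success is stochastically dominated by a geometric variable with parameter $Z/(v_0+B_1)$. All $\tau_m$ are finite with probability 1.*

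*(ii) $Y^{\tau_1},Y^{\tau_2},\ldots$ are independent with distribution $\Pi$. Given $\sigma=s$ and $\mathcal F_{s-1}$, the process $(\tilde X^{\tau+j})_{j\ge0}$ is a stationary independent chain with marginal distribution $\Pi$.*

*(iii) $P^t$ converges to $\Pi$ in total variation.*

*(iv) In the uniformly integrable case, for all integers $m,n,t\ge1$ and all measurable $A$,*
$$E\min(\tau_m,n)\le\frac{600\,m\,\Lambda(n)}{Z},\qquad |P^t(A)-\Pi(A)|\le\frac{1204\,\Lambda(t)}{Z\,t}.\tag{7}$$

**Proof:** In steps 1–3 we fix $s$ and condition on $\mathcal F_{s-1}$, on the event that a trial begins at $s$.

*Step 1. The budget is always sufficient.* We show that throughout the trial
$$C_t\le C_{t-1}-J_t\qquad\text{and}\qquad\int g_t\le C_t.\tag{8}$$
By (b) we have $Z\le a_s+b_1\le C_{s-1}$ and $\int g_s\le b_1$. Since $J_s\le a_s$, (8) holds in stage 0.

Suppose inductively that stage $k$ is entered with a residual $g\le f$ satisfying $\int g\le b_k$. Between rounds we have $\gamma\le Rg$. Indeed, a completed round multiplies both $\gamma$ and $R$ by $1-\alpha/R$, while an abandoned round leaves $R$ unchanged and does not increase $\gamma$. Thus every portion satisfies
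$$\psi\le\alpha g\le\alpha f,\qquad\int\psi\le\alpha b_k.\tag{9}$$
By (1), the part set aside by a completed round has mass at most
$$\alpha\int(f-b_kQ_{r,t})^+\le\alpha b_{k+1}.$$
The values of $\alpha$ in completed rounds sum to at most 1. The residual is the sum of the pool, the unused part of the current portion and the parts set aside. Hence, during a round begun with fraction $R$,
$$\int g_t\le Rb_k+b_{k+1}.\tag{10}$$
At the end of the stage the pool is empty, so $\int g_t\le b_{k+1}\le B_{k+1}$. This is the induction hypothesis for the next stage.

Each $J_t$ in a round is at most $\alpha b_k$, and the round is over once their sum exceeds $4\alpha b_k$. A round therefore spends at most $5\alpha b_k\le5Sb_k$ of the budget. We claim that at the beginning of every round the budget is at least
$$B_{k+1}+5b_k(3R+2S).$$
Initially this expression equals $B_k$. An abandoned round lowers $3R+2S$ by $S$. A completed round that does not end the stage has $\alpha=S$, and lowers $3R+2S$ by $3S-2S=S$. In both cases the decrease pays for the round, which proves the claim.

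It follows that $C_{t-1}-J_t\ge B_{k+1}+15Rb_k$ at every iteration of a round begun with fraction $R$. Together with (10) and the bound at the end of the stage, this proves (8).

*Step 2. The trial ends.* Let $I_t$ indicate that the trial continues beyond iteration $t$, with $I_{s-1}=1$. Expressions containing the factor $I_t$ are read as 0 when $I_t=0$. By the continuation rule,
$$E(I_t/C_t\mid\mathcal F_{t-1},Y^t)=I_{t-1}1\{C_t>0\}/C_{t-1}.\tag{11}$$
So $I_t/C_t$ is a nonnegative supermartingale, and it takes the value $1/B_k$ if stage $k$ is entered. The maximal inequality gives
$$\Pr(\text{stage }k\text{ is entered})\le B_k/C_{s-1}.\tag{12}$$

Now condition on the history at the beginning of a round. Since $E(J_t\mid\mathcal F_{t-1})=\int h_t$, the sum of the $J_t$ over the iterations performed in the round has expectation at most $\int\psi\le\alpha b_k$. By Markov's inequality, the round is abandoned with probability at most $1/4$.

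Condition next on entering stage $k$. Put $\xi_i=-1$ if its $i$-th round is abandoned, $\xi_i=1$ if that round is begun and not abandoned, and $\xi_i=0$ if it is never begun. As long as the stage goes on, the stake after $i$ rounds is $2^{\xi_1+\dots+\xi_i}$. A round completed with stake 1 has $\alpha=R$ and ends the stage. Hence no round is begun after the partial sums reach 1, and $\xi_1+\dots+\xi_i\le1$ for all $i$. On the other hand, $E\xi_i\ge\frac12\Pr(\text{round }i\text{ is begun})$. Summing over $i$ gives
$$E(\text{number of rounds in stage }k\mid\text{stage }k\text{ is entered})\le2.\tag{13}$$
Almost surely every round is finite by (c), and so is every stage by (13). Since $B_k\to0$, (12) shows that the trial is almost surely finite.

*Step 3. The output of a trial.* Fix a measurable set $A$ and put
$$M_t=1\{\text{the trial has succeeded by time }t\text{ with output in }A\}+\frac{I_t}{C_t}\int_Ag_t.$$
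By (8), $0\le M_t\le1$. Given $\mathcal F_{t-1}$, the expected increment of the first term is
$$\frac{I_{t-1}}{C_{t-1}}E\big(J_t1_A(Y^t)\mid\mathcal F_{t-1}\big)=\frac{I_{t-1}}{C_{t-1}}\int_Ah_t.$$
The integral $\int_Ag_t$ is predictable, and by (8) it vanishes if $C_t=0$. By (11), the second term therefore has conditional expectation $(I_{t-1}/C_{t-1})\int_Ag_t$. As $h_t+g_t=g_{t-1}$, the process $M_t$ is a bounded martingale. Letting $t\to\infty$ and using step 2, we obtain
$$\Pr(\text{the trial succeeds with output in }A\mid\mathcal F_{s-1})=\frac{Z}{a_s+B_1}\,\Pi(A).\tag{14}$$

*Step 4. Parts (i) and (ii).* Part (i) follows from step 2 and (14) with $A=\mathcal X$.

The event $\{\sigma_m=s\}$ says that a trial begins at $s$ after exactly $m-1$ successes, which is decided by $\mathcal F_{s-1}$, and that this trial succeeds. Hence (14) gives
$$\Pr(\sigma_m=s,\ Y^{\tau_m}\in A\mid\mathcal F_{s-1})=\Pi(A)\Pr(\sigma_m=s\mid\mathcal F_{s-1}).$$
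So $Y^{\tau_m}$ has distribution $\Pi$ given $\sigma_m$ and the history before $\sigma_m$. That history determines the earlier outputs and $p_{\sigma_m}$. Since the Metropolis-Hastings kernel preserves $\Pi$, (ii) follows.

*Step 5. The first bound in (7).* Let $T$ be the length of a trial, and condition on the history at its beginning. The initial budget is the constant $c=v_0+B_1$, and $c\le51v_0$ because $b_1\le v_0$. For $k\ge1$ we have $b_k\le v_0\le v_k/2$. A round in stage $k$ therefore lasts at most $\lceil v_k/b_k\rceil\le\frac32v_k/b_k$ iterations. By (12) and (13),
$$c\,E\min(T,n)\le c+\sum_{k:\,b_k>0}B_k\min(3v_k/b_k,\,n)\le51v_0+\sum_{k\ge1}\min(150v_k,\,50nb_k).\tag{15}$$
We show that the right hand side is at most $600(v+nH(v))$ for every $v>0$. This use of the sequence (4) is a standard device in interpolation theory, see Brudnyi and Krugljak (1991).

If $v<v_0$, then $H(v)\ge H(v')>v'$ for all $v'\in[v,v_0)$. So $H(v)\ge v_0\ge b_1$, and (15) is at most $151nH(v)$.

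Otherwise $v_{j-1}\le v<v_j$ for some $j\ge1$, and we split the sum in three.

- The term $51v_0$ and the terms with $k<j$ total at most $150(v_0+\dots+v_{j-1})\le300v$.
- The terms with $k>j$ total at most $100nb_{j+1}\le100nH(v)$.
- If $H(v)\le b_j/2$, then (4) gives $v_j\le\max(v,2v_{j-1})\le2v$, so the term $k=j$ is at most $300v$. If $H(v)>b_j/2$, that term is at most $100nH(v)$.

Hence $E\min(T,n)\le600\Lambda(n)/c$.

Now $\min(\tau_m,n)$ is at most the sum of $\min(T,n)$ over the trials up to the $m$-th success. Whether a trial belongs to this sum is known when it begins. By (14), the expected number of such trials is $mc/Z$. The first bound in (7) follows.

*Step 6. Convergence.* We use the coupling of Liu (1996). Write $p=p_\sigma$ and $w=f/p$, and put
$$u(x)=\int1\{w(y)\ge w(x)\}\,p(y)\,dy.$$
The first of $j+1$ independent draws from $p$ has strictly the largest weight with probability at most $1/(j+1)$. That is,
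$$\int(1-u)^jp\le1/(j+1).\tag{16}$$

Define a second chain $V^t$, constant up to time $\tau$, as follows. If $p(Y^\tau)=0$, put $V^\tau=Y^\tau$; such a state is absorbing. Otherwise draw $V^\tau$ afresh from $\Pi(\cdot\mid p>0)$, which is invariant. After $\tau$, let both chains use the same proposals and uniform variables. Given $\mathcal F_\tau$, the distribution of $V^t$ does not depend on $t$. By (ii) it follows that every $V^t$ has distribution $\Pi$, also conditionally on $p$.

The chains have met at the latest when a proposal with weight at least $\max(w(Y^\tau),w(V^\tau))$ first appears. Until then neither chain has a larger weight than this maximum, so both accept that proposal. Consequently, for $0\le j\le t$,
$$|P^t(A)-\Pi(A)|\le\Pr(\tau>t-j)+2E\int_{\{p>0\}}(1-u)^j\pi.\tag{17}$$
By (16), $u>0$ almost everywhere on $\{p>0\}$. Taking $j=\lfloor t/2\rfloor$ and using dominated convergence proves (iii).

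In the uniformly integrable case, keep this $j$ and put $n=j+1$, so that $t/2\le n\le t$. Since $f\le vp+(f-vp)^+$, (3) and (16) give
$$\int(1-u)^jf\le v/n+H(v)\quad\text{for all }v>0.$$
So the last term in (17) is at most $2\Lambda(n)/(Zn)$. By step 5, the first term is at most $\Pr(\tau\ge n)\le600\Lambda(n)/(Zn)$. Finally $\Lambda(n)/n\le2\Lambda(t)/t$, which completes the proof. ∎

In the bounded case each trial consists of one iteration, and succeeds when $U^t\le w_t(Y^t)/\sup_xw_t(x)$. Then $\sigma=\tau$, and $Y^\tau$ would have been accepted anyway. Parts (i) and (ii) become the first two parts of Gåsemyr's theorem. They imply its third part, $|P^t(A)-\Pi(A)|\le\Pr(\tau>t)\le(1-Z/w^*)^t$.

**Remark 1** The constants in (7) have not been optimised. We prove in section 4 that the first bound has the right order, but make no such claim for the second. For a fixed proposal, faster convergence rates are given by Deligiannidis et al. (2024).

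## 3 Sufficient conditions and examples

The simplest way to verify (3) is through a moment bound.

**Corollary 1** *Let $G:[0,\infty)\to[0,\infty)$ be a known convex, strictly increasing function with $G(0)=0$ and $G(x)/x\to\infty$. Suppose that for all $t$, $f$ vanishes where $p_t$ does and $\int G(w_t)p_t\le1$. Then Theorem 1 applies with $\Lambda(n)\le G^{-1}(n)$.*

*In particular, if $\int w_t^qp_t\le W^q$ for known $q>1$ and $W$, then*
$$\Pr(\tau\ge n)\le600\,(W/Z)\,n^{-(1-1/q)}.\tag{18}$$

**Proof:** Put $H(v)=\sup_{x>0}(x-v)^+/G(x)$. Then $(w_t-v)^+\le H(v)G(w_t)$, which gives (3). The function $H$ is convex and nonincreasing. Since $x/G(x)$ is nonincreasing, $H(v)\le v/G(v)$. So $H$ is continuous and tends to 0.

Let $x_n=G^{-1}(n)$, and let $\beta\ge n/x_n$ be the slope of a supporting line of $G$ at $x_n$. Then $G(x)\ge\beta(x-x_n+n/\beta)$ for all $x$. Hence $H(v)\le1/\beta$ for $v>x_n-n/\beta$, and $\Lambda(n)\le x_n$. For (18), take $G(x)=(x/W)^q$ and use Markov's inequality. ∎

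This also adds to what was known for bounded weights. In that case we may replace $H(v)$ by 0 for $v\ge w^*$. A single rule then satisfies both $E\tau\le600w^*/Z$ and (18). Its median running time is thus bounded in terms of $W/Z$ and $q$, however large $w^*$ is. For a fixed proposal, the median under Gåsemyr's rule is of order $w^*/Z$.

**Example 1.** Let $f(x)=x^{\kappa_0-1}e^{-\rho_0x}L(x)$ on $(0,\infty)$, with $\kappa_0,\rho_0>0$ and $0\le L\le1$. This covers the posterior of an exponential failure rate under a gamma prior with left censored data, where $L(x)=\prod_i(1-e^{-xt_i})$. As in Gåsemyr's first example, let the proposals be gamma densities with adaptively chosen shape $\kappa$ and rate $\rho$. For this $L$ the weight is unbounded whenever $\rho>\rho_0$.

Let $(\kappa,\rho)$ range over any given compact subset of $(0,\infty)^2$. Choose $q>1$ so close to 1 that
$$\kappa'=q\kappa_0-(q-1)\kappa\qquad\text{and}\qquad\rho'=q\rho_0-(q-1)\rho$$
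are positive throughout this set. Then
$$\int w^qp\le\Big(\frac{\Gamma(\kappa)}{\rho^\kappa}\Big)^{q-1}\frac{\Gamma(\kappa')}{(\rho')^{\kappa'}},$$
and the right hand side is bounded on the set. Hence Corollary 1 gives exact samples, and no heavy-tailed component has to be added to the proposal.

**Example 2.** Suppose that $f\le\bar f$ for a known integrable function $\bar f$, such as a prior density times a bound on the likelihood. Take $\bar Z=\int\bar f$ and $D_{r,t}(\varepsilon)=\int(\bar f-\varepsilon Q_{r,t})^+$. By dominated convergence, (2) holds provided that, almost surely,
$$\sum_tp_t(x)=\infty\quad\text{for almost every }x\text{ with }\bar f(x)>0.$$
On $(0,1)$, for instance, the proposals may be uniform on adaptively chosen short intervals, as long as almost every point is covered infinitely often. Parts (i)–(iii) of Theorem 1 then apply even if each proposal misses most of the target.

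## 4 Comparison with other exact samplers

Let $\mathcal C$ be a class of nonnegative integrable functions, not all of integral zero, representing what is known about $f$. We assume that $\mathcal C$ is convex and *downward closed*, meaning that $0\le g'\le g\in\mathcal C$ implies $g'\in\mathcal C$. For non-random proposals, the classes defined by (3), by a moment bound, or by $f\le\bar f$ all have these properties.

An *$m$-sampler for $\mathcal C$* is a randomised procedure that learns about $f$ only by evaluating it at successive points. It stops after $N$ evaluations and returns $m$ of the evaluated points. For every $f\in\mathcal C$ with $Z>0$, it must stop almost surely and return independent samples from $\Pi$. It is *proposal based* if the points are $Y^1,Y^2,\ldots$, in that order.

**Theorem 2** *Let $\mathcal C$ be as above.*

*(i) Let $p_1,p_2,\ldots$ be non-random, and put $D_{r,t}(\varepsilon)=\sup_{g\in\mathcal C}\int(g-\varepsilon Q_{r,t})^+$. Proposal based $m$-samplers exist for all $m$ if and only if (2) holds.*

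*(ii) Let $p_t=p$ for all $t$. Put $H(v)=\sup_{g\in\mathcal C}\int(g-vp)^+$, and define $\Lambda$ by (5). Then every proposal based $m$-sampler satisfies*
$$E_f\min(N,n)\ge\tfrac1{16}\min\{n,\ m\Lambda(n)/Z\}$$
*for every integer $n\ge1$ and every $f$ with $2f\in\mathcal C$ and $Z>0$.*

*(iii) Fix a density $p$, an integer $n\ge1$ and $\lambda>0$. Suppose that $\mathcal C$ contains $\lambda p1_A$ whenever $\int_Ap=1/n$. Then every $m$-sampler, wherever it evaluates $f$, satisfies*
$$E_f\min(N,n)\ge\tfrac14\min\{n,\ m\lambda/Z\}$$
*for every $f$ with $2f\in\mathcal C$ and $Z>0$.*

**Proof:** We hide extra mass in a set that the sampler is unlikely to visit. Arguments of this kind are familiar, see Jacob and Thiery (2015), Block and Polyanskiy (2023) and Vence-Nogueira (2026).

Let $2f\in\mathcal C$ with $Z>0$, let $g\in\mathcal C$, and let $A$ be measurable. Put $x=\int_Ag/(2Z)$. The function $f'=f+\frac12g1_A$ belongs to $\mathcal C$, and its normalisation gives the complement of $A$ probability at most $1/(1+x)$. Under $f'$, the sampler must therefore evaluate some point of $A$ with probability at least $1-(1+x)^{-m}$. Runs under $f$ and $f'$ with the same randomness agree until such a point is reached. Hence
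$$\Pr\nolimits_f(A\text{ is visited})\ge1-(1+x)^{-m}\ge\frac{mx}{1+mx}\ge\tfrac12\min(1,mx).\tag{19}$$

(i) If (2) holds, then $\sup_{g\in\mathcal C}\int g\le t+D_{0,t}(1)<\infty$ for large $t$. So the pooled case of Theorem 1 supplies the samplers.

Suppose that (2) fails. As $D_{r,t}(\varepsilon)$ is nonincreasing in $t$, there are $r$ and $\varepsilon,\eta>0$ with $D_{r,t}(\varepsilon)>\eta$ for all $t>r$. Fix such a $t$, and choose $g\in\mathcal C$ with $\int(g-\varepsilon Q_{r,t})^+>\eta$. Put $A'=\{g>\varepsilon Q_{r,t}\}$ and $\mu=\int_{A'}Q_{0,t}$. Then $\int_{A'}g>\eta$, and
$$\mu\le r+\frac1\varepsilon\int_{A'}g\le K\int_{A'}g,\qquad\text{where }K=\frac r\eta+\frac1\varepsilon.$$
If $\mu\le1/2$, take $A=A'$. Otherwise split $A'$ into $\lceil2\mu\rceil\le4\mu$ sets with equal integrals of $Q_{0,t}$, and let $A$ be one with the largest integral of $g$. In both cases
$$\int_AQ_{0,t}\le\frac12,\qquad\int_Ag\ge\eta':=\min\Big(\eta,\frac1{4K}\Big).$$
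The first $t$ proposals hit $A$ with probability at most $1/2$. For a fixed $f$ with $2f\in\mathcal C$ and $Z>0$, (19) now gives
$$1-\big(1+\eta'/(2Z)\big)^{-m}\le\tfrac12+\Pr\nolimits_f(N>t).$$
The left hand side does not depend on $t$, and exceeds $3/4$ for large $m$. For such $m$ we get $\Pr_f(N=\infty)\ge1/4$, a contradiction.

(ii) Let $0<\lambda<\Lambda(n)$ and $v=\lambda/2$. By (5), $H(v)>\lambda/(2n)$. So some $g\in\mathcal C$ satisfies $\int(g-vp)^+>\lambda/(2n)$. Take $A=\{g>vp\}$ if this set has probability at most $1/n$ under $p$. Otherwise take a subset of it with probability exactly $1/n$. In both cases $\int_Ap\le1/n$ and $\int_Ag\ge\lambda/(2n)$. Since the event $\{N\ge t\}$ is independent of $Y^t$,
$$\Pr\nolimits_f(A\text{ is visited})\le\frac1n\sum_{t=1}^n\Pr\nolimits_f(N\ge t)+\Pr\nolimits_f(N>n)\le\frac2nE_f\min(N,n).$$
Combine this with (19), where $x\ge\lambda/(4nZ)$, and let $\lambda\uparrow\Lambda(n)$.

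(iii) Partition $\mathcal X$ into $n$ sets of probability $1/n$ under $p$. The sampler visits at most $\min(N,n)$ of them. Apply (19) to each set, with $x=\lambda/(2nZ)$, and sum. ∎

For a fixed proposal, Theorems 1 and 2 determine both when exact sampling from the proposals is possible and how long it takes. If an $m$-sampler of this kind exists, then $E_f\min(N,n)=o(n)$. By (ii) this forces $H(v)\to0$, since $\Lambda(n)\ge n\inf H$. Conversely, $H$ is nonincreasing and lower semicontinuous, hence right continuous, so Theorem 1 (iv) applies whenever $H(v)\to0$. The best truncated mean is then
$$\min\{n,\ m\Lambda(n)/Z\}$$
up to absolute constants. The rule of section 2 attains this order simultaneously for all $m$, all $n$ and all $f$ with $2f\in\mathcal C$ and $Z>0$.

For the class defined by $\int G(f/p)p\le1$, part (iii) applies with $\lambda=G^{-1}(n)$. So the order in Corollary 1 cannot be improved even by choosing the evaluation points freely. In particular, no sampler for the class $\int w^qp\le W^q$ has a tail $o(n^{-(1-1/q)})$ at any target with $\int w^qp\le(W/2)^q$.

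**Remark 2** If $E_fN<\infty$ at a single $f$ as in (ii), then $\Lambda$ is bounded by some constant $c$. This gives $H(c+1)\le(c+1)/n$ for all $n$, so the weights are essentially bounded, uniformly over $\mathcal C$. In this setting, then, Gåsemyr's assumption is exactly the condition for a finite *mean* running time, while uniform integrability is the condition for an almost surely finite one. For a single known target, the corresponding lower bound on the mean is due to Goc and Flamich (2024).

## Appendix A Counterexamples

The following examples concern three features of Theorem 1: the acceptance imposed at $\tau$, the conditioning on the history before $\sigma$ rather than before $\tau$, and the use of bounds on $f$ rather than on $\pi$.

**Example 3.** *The unmodified chain may never reach $\Pi$.* Let $f=1$ on $(0,1)$, and let $X^0$ be a fixed point. Let $p_t$ equal $4^{-t}$ on an interval of length $4^{-t}$ containing $X^{t-1}$, and let it be constant elsewhere. Then $\int w_t^2p_t=\int1/p_t\le2$, so Corollary 1 applies. But the acceptance probability at iteration $t$ is at most $4^{-t}$. With probability at least $2/3$, the unmodified chain never moves. It therefore does not converge to $\Pi$, and it does not have distribution $\Pi$ at any finite random time.

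**Example 4.** *The sample cannot in general be independent of the stopping time.* Let the proposal density $p$ be fixed. Suppose that $Y^\tau$ has distribution $\Pi$ and is independent of the finite time $\tau$. Choose $t$ with $\Pr(\tau=t)>0$. For all $A$,
$$\Pr(\tau=t)\,\Pi(A)=\Pr(\tau=t,\ Y^t\in A)\le\int_Ap.$$
Hence the weight is essentially bounded.

**Example 5.** *A bound on the normalised weights alone is not enough.* Fix $p$, and suppose that there is a 1-sampler for the class of all $f$ with $f/Z\le2p$. Run it on $f=p$, and choose $n$ with $\Pr(N\le n)>0$. Partition $\mathcal X$ into $2n$ sets of equal probability under $p$. There are finitely many unions of $n$ of these sets, and at least one is unvisited when $N\le n$. So for some such union $A$, the sampler stops without visiting $A$ with probability $\delta>0$.

The same happens under $f'=p+Mp1_A$, which belongs to the class for every $M>0$. The output under $f'$ thus lies outside $A$ with probability at least $\delta$. The correct probability is $1/(2+M)$, which gives a contradiction for large $M$.
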